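# Sensitivity analysis at every horizon: a Chan-Darwiche bound for dynamic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian network, moving one conditional distribution by Chan-Darwiche distance $\Delta$ changes the odds of any event by a factor of at most $e^{\Delta}$. In dynamic models the same parameters act at every time step, and this guarantee deteriorates exponentially with the horizon. We prove a replacement in which the horizon does not appear. Consider a stationary model with $n$ states, and let $\Delta$ be the sum of the Chan-Darwiche distances between its original and varied transition rows. If $p$ and $\tilde p$ are the original and varied probabilities of an event at any given time, however rare, then $3n+4-\log p$ and $3n+4-\log\tilde p$ differ by a factor of at most $e^{\Delta}$. No mixing or irreducibility is assumed, and the bound extends to evidence persisting for arbitrarily long periods. The exponent $\Delta$ is exact and the additive term has optimal order. We deduce bounds on posterior odds, determine which $\phi$-divergences remain bounded uniformly in time, and obtain a minimax justification of proportional covariation in dynamic models.

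**Keywords:** Dynamic Bayesian networks, CD distance, Markov chains, Relative error, Sensitivity analysis, $\phi$-divergences.

## 1. Introduction

Systems that evolve in time are routinely described by *dynamic Bayesian networks* (DBNs) and hidden Markov models [14]. Their parameters are elicited or estimated, so validating such a model includes a *sensitivity analysis* of how parameter errors affect its outputs. Many of these outputs are small probabilities, such as the risk of a failure or the likelihood of a long record of observations. Posterior probabilities are ratios of such numbers. A useful guarantee must therefore control relative errors.

For ordinary Bayesian networks this guarantee is due to Chan and Darwiche [4, 5]. If one conditional distribution is moved by *Chan-Darwiche (CD) distance* $\Delta$, then all prior and posterior odds change by a factor of at most $e^\Delta$. The bound is computed from the varied table alone. It also justifies proportional covariation, which minimizes $\Delta$.

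Leonelli, Görgen and Smith [11] traced this locality to the multilinear form of the atomic probabilities and began the study of models that lack it. In a stationary DBN, sensitivity functions are polynomials whose degree grows with the horizon $T$ [6, 11, 16]. The CD distance between the laws of the trajectories can grow linearly in $T$, and the bound on odds then becomes uninformative. It was also pointed out in [11] that no rationale was available for choosing a covariation scheme in these models. Later work recovered the classical results when the varied distribution occurs at most once in each monomial [10], and treated further multi-way analyses in multilinear models [12].

The perturbation theory of Markov chains gives relative bounds in the limit $T\to\infty$. O'Cinneide [15] proved that relative errors in the transition probabilities cause controlled relative errors in the invariant distribution; see [17] for refinements. The results of [1] do the same for asymptotic decay rates. Uniform bounds at finite times, such as those of [7, 13], measure absolute errors and rely on ergodicity. The entrywise relative bound of [18] for matrix exponentials needs no ergodicity, but grows with time.

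In this paper we prove a relative bound that holds at every horizon in every finite stationary model. It reads

$$
e^{-\Delta}\le\frac{(3n+4)r-\log\tilde p}{(3n+4)r-\log p}\le e^{\Delta}.
$$

Here $n$ is the number of states and $\Delta$ is the sum of the CD distances between corresponding rows. The number $r$ counts the phases of the query, that is, the periods of arbitrary length over which the evidence is constant. The factor $e^\Delta$ of Chan and Darwiche thus survives unchanged, once odds are replaced by a shifted negative log-probability. We show that neither this factor nor the order $nr$ of the shift can be improved.

The proof sorts trajectories into $n$ classes. After an exponential rescaling, each class has a distinguished state with mean return time at most $n$. An inequality for two renewal processes then bounds the sensitivity of the class by this mean, and the rescaling accounts for the term $-\log p$. The renewal inequality uses a potential built from pairs of values, an idea that appears in the analysis of regular branching programs in [3].

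Section 2 introduces the models and queries, and Section 3 the divergences. Section 4 proves the bound and its consequences. Section 5 establishes its sharpness, and Section 6 discusses what remains open.

## 2. Stationary dynamic models

### 2.1. Models and states

Let $\mathbb Y$ be the finite set of configurations of one time slice. Let $\iota:\mathbb Y\to\mathbb X$ be a map into a set $\mathbb X$ of $n$ *states*.

**Definition 1.** A *stationary dynamic model* consists of a distribution $\mu$ on $\mathbb X$ and, for each $x\in\mathbb X$, a distribution $P_x$ on $\mathbb Y$, called a *row*. The initial state $X_0$ has law $\mu$. For $t\ge1$, the slice $Y(t)$ has conditional law $P_{X_{t-1}}$ given the past, and $X_t=\iota(Y(t))$.

Stationarity means only that the rows do not depend on time. The distribution $\mu$ is arbitrary, and is held fixed when the rows are varied. For a Markov chain, $\mathbb X=\mathbb Y$. For a hidden Markov model, $\mathbb X$ is the set of hidden states. For a DBN, it is the set of configurations of the variables having a child in the next slice [14].

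### 2.2. Queries

**Definition 2.** A *query with $r$ phases* consists of times $0=t_0<t_1<\dots<t_r$, functions $\ell_1,\dots,\ell_r:\mathbb Y\to[0,1]$, and a function $f:\mathbb X^{r+1}\to[0,1]$. Its *probability* is

$$
p=\mathbb E\Big[f(X_{t_0},\dots,X_{t_r})\prod_{j=1}^r\ \prod_{t_{j-1}<t\le t_j}\ell_j(Y(t))\Big].
$$

With every $\ell_j$ equal to one, this covers all events determined by the states at $r$ given times. An indicator $\ell_j$ represents an observation that persists throughout phase $j$. A general $\ell_j$ represents the likelihood of a repeated noisy observation.

**Example 1.** A pump is sound, worn or broken, and a noisy alarm reports on it every hour. Here $n=3$. The event that the alarm is silent for $T$ hours and the pump is then worn is a query with one phase. Adding that the alarm rings during each of the next $T'$ hours gives two phases, whatever the values of $T$ and $T'$.

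## 3. Divergence measures

All logarithms are natural. Let $\nu$ and $\tilde\nu$ be distributions with the same finite support, over which the sums and extrema below are taken.

**Definition 3.** The *CD distance* and, for a convex $\phi:(0,\infty)\to\mathbb R$ with $\phi(1)=0$, the *$\phi$-divergence* are

$$
\mathcal D_{\rm CD}(\nu,\tilde\nu)=\max_y\log\frac{\tilde\nu(y)}{\nu(y)}-\min_y\log\frac{\tilde\nu(y)}{\nu(y)},
\qquad
\mathcal D_\phi(\tilde\nu,\nu)=\sum_y\nu(y)\,\phi\Big(\frac{\tilde\nu(y)}{\nu(y)}\Big).
$$

**Definition 4.** Suppose each row $P_x$ is varied to a row $\tilde P_x$ with the same support. The *size* of the variation is

$$
\Delta=\sum_{x\in\mathbb X}D_x,\qquad D_x=\mathcal D_{\rm CD}(P_x,\tilde P_x).
$$

Any number of parameters may be varied. A tilde always denotes a quantity computed in the varied model.

## 4. Sensitivity analysis at an arbitrary horizon

### 4.1. Covariation

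When some entries of a distribution are moved to prescribed values, a *covariation scheme* adjusts the others so that the sum remains one. The *proportional* scheme multiplies all the others by a common factor. The following observation uses the argument of [5, 11].

**Proposition 1.** *Consider a DBN with no edges inside a slice. Let $\theta_{l\pi}$ be the distribution of variable $l$ given the parent configuration $\pi$, and let $k_{l\pi}$ be the number of states compatible with $\pi$. Then*

$$
\Delta=\sum_{l,\pi}k_{l\pi}\,\mathcal D_{\rm CD}(\theta_{l\pi},\tilde\theta_{l\pi}).
$$

*For any prescribed parameter changes, proportional covariation minimizes $\Delta$.*

*Proof.* Each row is a product distribution, and the CD distance is additive over independent coordinates. This gives the formula.

Now fix $l$ and $\pi$. All schemes give the same ratios of new to old values on the prescribed entries. On the other entries, the common ratio of the proportional scheme is a weighted average of the ratios of any competing scheme. Passing to the proportional scheme therefore cannot increase the largest ratio or decrease the smallest. ∎

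We join the original and varied models by the rows

$$
P^w_x(y)\propto P_x(y)^{1-w}\tilde P_x(y)^w,\qquad 0\le w\le1,
$$

defined on the common support. Then

$$
\frac{d}{dw}P^w_x(y)=P^w_x(y)\gamma_x(y),\tag{1}
$$

where $\gamma_x$ equals $\log(\tilde P_x/P_x)$ minus its mean under $P_x^w$. Thus $\gamma_x$ has mean zero and takes values in an interval of length $D_x$. In particular $|\gamma_x|\le D_x$.

**Lemma 1.** *Let $\gamma$ have mean zero and take values in an interval of length $D$. If $\xi$ is integrable and $\mathbb E\xi\le c$, then $|\mathbb E\gamma\xi|\le D\,\mathbb E(c-\xi)_+$.*

*Proof.* Write the interval as $[-a,b]$ with $a,b\ge0$. Since $\mathbb E(\xi-c)_+\le\mathbb E(c-\xi)_+$,

$$
\mathbb E\gamma\xi=\mathbb E\gamma(\xi-c)\le b\,\mathbb E(\xi-c)_++a\,\mathbb E(c-\xi)_+\le D\,\mathbb E(c-\xi)_+.
$$

The same argument applies to $-\gamma$. ∎

### 4.2. A renewal inequality

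For a formal power series $g=\sum_{s\ge0}g_sz^s$ we set $g_s=0$ when $s<0$ or $s=-\infty$. The symbol $\preceq$ denotes coefficientwise inequality, and absolute values of series are also taken coefficientwise.

**Lemma 2.** *Let $F,G\succeq0$ have no constant term, with $F(1)\le1$, $G(1)=1$ and $m=\sum_t tG_t<\infty$. Suppose $g\succeq0$ satisfies $Fg\preceq g$ and $Gg\preceq g$. Define the series $\delta(F,g)$ by*

$$
\delta(F,g)_s=\sum_{t\ge1}F_t\,(g_s-g_{s-t})_++(1-F(1))\,g_s .
$$

*Then*

$$
\frac{\delta(F,g)}{1-F}\preceq m\,g.
$$

*Proof.* Let $\tau$ have law $(F_t)$, with the remaining mass at $\infty$. Let $\sigma$ be independent of $\tau$, with law $(G_t)$. Then $\delta(F,g)_s=\mathbb E(g_s-g_{s-\tau})_+$.

Take two independent renewal processes. The first starts at $0$ and has increments distributed as $\tau$. It visits $t$ with probability $U_t$, where $U=1/(1-F)$. The second has increments distributed as $\sigma$, and starts at $t\ge0$ with probability $\Pr(\sigma>t)/m$. It visits every $t\ge0$ with probability $1/m$, because

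$$
\frac{1-G}{m(1-z)}\cdot\frac1{1-G}=\frac1{m(1-z)}.
$$

Let $R_t$ and $R_t^*$ be the first points of the two processes at or after $t$, with $R_t=\infty$ if there is none. Fix $T$ and put

$$
M_t=g_{T-R_t},\qquad M^*_t=g_{T-R^*_t}.
$$

If $R_t>t$, then $R_{t+1}=R_t$. If $R_t=t$, then $R_{t+1}-t$ is a fresh copy of $\tau$. Hence $Fg\preceq g$ makes $M$ a supermartingale in the filtration generated by $(R_t,R_t^*)$. Likewise $M^*$ is a supermartingale, and so is $\min(M,M^*)$.

Put $s=T-t$. The event $\{R_t=R_t^*=t\}$ has probability $U_t/m$, and on it $M_t=M_t^*=g_s$. By Jensen's inequality in $\sigma$, the conditional mean of the next minimum on this event is

$$
\mathbb E\min(g_{s-\tau},g_{s-\sigma})\le\mathbb E\min(g_{s-\tau},g_s)=g_s-\delta(F,g)_s.
$$

Thus $\mathbb E\min(M_t,M_t^*)$ decreases by at least $U_t\,\delta(F,g)_{T-t}/m$ at step $t$. It is nonnegative and starts at a value at most $M_0=g_T$. Summing over $0\le t\le T$ proves the inequality for the coefficient of $z^T$. ∎

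### 4.3. Sensitivity functions

We first study a single phase with likelihood $\ell$. Think of $\ell(y)$ as the probability that the process survives after producing the slice $y$. The states then form a killed Markov chain with substochastic matrix

$$
A(x,x')=\sum_{y:\,\iota(y)=x'}P^w_x(y)\ell(y).
$$

The *weight* of a path of states is the product of the entries of $A$ along it.

Fix a value of $w$ and a nonempty set $S\subseteq\mathbb X$. Let $\rho\le1$ be the spectral radius of the restriction of $A$ to $S$. When $\rho>0$, the *series* of a family of paths in $S$ is

$$
\sum_{\text{paths}}\text{weight}\cdot(z/\rho)^{\text{length}}.
$$

A *loop at $v$* is a path in $S$ of positive length from $v$ to $v$, with no intermediate visit to $v$. We call $v$ a *pivot of $S$ with mean $m$* if the series $G$ of its loops satisfies $G(1)=1$ and $\sum_t tG_t=m<\infty$.

**Lemma 3.** *If $\rho>0$, then $S$ has a pivot with mean at most $\#S$. Moreover, the series $F$ of the loops at any state of $S$ satisfies $F(1)\le1$.*

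*Proof.* Some irreducible class $C\subseteq S$ has spectral radius $\rho$. Let $\varphi>0$ be its right Perron vector. The matrix with entries $A(x,x')\varphi(x')/(\rho\varphi(x))$ is stochastic and irreducible on $C$. Some $v\in C$ has invariant probability at least $1/\#C$, and hence mean return time at most $\#C$. Loops at $v$ of positive weight stay in $C$, and the factors $\varphi$ cancel along them. So the generating function of this return time is $G$.

For the second claim, $\sum_kF^k$ is the series of all closed paths in $S$ at the given state. It converges for $0\le z<1$ by the definition of $\rho$. Hence $F(z)<1$ there, and $F(1)\le1$. ∎

The next proposition is the main step. It bounds the relative sensitivity of the paths that pass through a pivot.

**Proposition 2.** *Let $v$ be a pivot of $S$ with mean $m$ at the given value of $w$. Let $q>0$ be the total weight of the paths of length $T$ from $x$ to $x'$ that stay in $S$ and visit $v$. Then, at this value of $w$,*

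$$
\Big|\frac{dq}{dw}\Big|\le\Delta\,q\,(2m+4-\log q).\tag{2}
$$

*If in addition $S=\mathbb X$, the matrix $A$ is stochastic and irreducible, and $v\in\{x,x'\}$, then*

$$
\Big|\frac{dq}{dw}\Big|\le\Delta\,q\,(m+1).\tag{3}
$$

*Proof.* The derivative is a sum of contributions from the rows $i\in S$. Fix $i$, put $D=D_i$, and let $\partial$ denote differentiation in $w$ through row $i$ alone. The number $\rho$ is held constant in this differentiation. It suffices to prove (2) and (3) for $\partial q$, with $D$ in place of $\Delta$.

*Step 1: decomposition at the visits to $i$.* Define the following series of paths in $S$:

- $\Phi$, for paths from $x$ to $i$ that visit $i$ only at their end;
- $F$, for loops at $i$;
- $H$, for paths from $i$ to $x'$ that visit $i$ only at their start.

Paths of length zero are allowed in $\Phi$ and $H$. Let $\Phi^\circ,F^\circ,H^\circ$ be the corresponding series for paths that avoid $v$, endpoints included. These three series vanish if $v=i$. Put $U=1/(1-F)$ and $U^\circ=1/(1-F^\circ)$, and define

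$$
g=\Phi UH-\Phi^\circ U^\circ H^\circ,\qquad
h=\Phi^\circ(U-U^\circ)H^\circ=\Phi^\circ U(F-F^\circ)U^\circ H^\circ .
$$

Then $g$ is the series of paths from $x$ to $x'$ that visit both $i$ and $v$. Consequently $\rho^Tg_T\le q$ and $\partial q=\rho^T(\partial g)_T$. Also $0\preceq h\preceq g$.

The series $\Phi$ and $\Phi^\circ$ do not involve row $i$. Using $\partial U=U^2\partial F$ and the same identity for $U^\circ$, we obtain

$$
\partial g=U(\partial F)\,g+U^\circ(\partial F^\circ)\,h+R,\tag{4}
$$

where

$$
R=\Phi U\,\partial(H-H^\circ)+(\Phi U-\Phi^\circ U^\circ)\,\partial H^\circ+\Phi^\circ U\,\partial(F-F^\circ)\,U^\circ H^\circ.
$$

Every path counted by $F$ or $H$ uses row $i$ at most once. By (1), each of the three differentiated factors in $R$ is therefore bounded in absolute value by $D$ times the undifferentiated factor. It follows that

$$
|R|\preceq D(g+h).\tag{5}
$$

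*Step 2: application of the renewal inequality.* We claim that

$$
Fg\preceq g,\qquad Gg\preceq g,\qquad F^\circ h\preceq h,\qquad Gh\preceq h,
$$

where $G$ is the series of the loops at $v$.

Take a path counted by $g$ and insert a loop at $v$ at its first visit to $v$. The result is again counted by $g$. The operation is injective, since the inserted loop is the segment between the first two visits to $v$. Hence $Gg\preceq g$. Inserting a loop at $i$ gives $Fg\preceq g$ in the same way.

If $v=i$, then $h=0$. Otherwise $U-U^\circ$ counts the closed paths at $i$ that visit $v$, so insertion gives $G(U-U^\circ)\preceq U-U^\circ$ and thus $Gh\preceq h$. Finally, $(1-F^\circ)h=\Phi^\circ U(F-F^\circ)H^\circ\succeq0$.

This proves the claim. Since $F^\circ(1)\le F(1)\le1$, Lemma 2 yields

$$
U\,\delta(F,g)\preceq mg,\qquad U^\circ\,\delta(F^\circ,h)\preceq mh.\tag{6}
$$

*Step 3: the sum-to-one condition.* Start the killed chain at $i$. Let $\tau$ be its first return time, with $\tau=\infty$ unless it returns alive and without leaving $S$. Put

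$$
\kappa=\Pr(\tau=\infty),\qquad \gamma=\gamma_i(Y(1)).
$$

The variable $\gamma$ is defined even if the chain is killed at its first step, and it has mean zero. We have $F_t=\rho^{-t}\Pr(\tau=t)$ and $(\partial F)_t=\rho^{-t}\,\mathbb E[\gamma;\tau=t]$.

Fix $s$. Let $\xi=\rho^{-\tau}g_{s-\tau}$ if $\tau<\infty$, and $\xi=0$ otherwise. Then $\mathbb E\xi=(Fg)_s\le g_s$ and $\mathbb E\gamma\xi=((\partial F)g)_s$. Because $\rho\le1$,

$$
\mathbb E(g_s-\xi)_+\le\sum_t\Pr(\tau=t)(g_s-g_{s-t})_++\kappa g_s\le\delta(F,g)_s+\kappa g_s.
$$

Lemma 1 now gives

$$
|(\partial F)g|\preceq D\big(\delta(F,g)+\kappa g\big).\tag{7}
$$

Next let $\xi^\circ=\rho^{-\tau}h_{s-\tau}$ if $\tau<\infty$ and the loop avoids $v$, and $\xi^\circ=0$ otherwise. Then $\mathbb E\xi^\circ=(F^\circ h)_s\le h_s$. The probability that $\tau<\infty$ and the loop visits $v$ is at most $F(1)-F^\circ(1)\le1-F^\circ(1)$. Hence

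$$
\mathbb E(h_s-\xi^\circ)_+\le\sum_tF^\circ_t(h_s-h_{s-t})_++\big(1-F^\circ(1)+\kappa\big)h_s,
$$

and Lemma 1 gives

$$
|(\partial F^\circ)h|\preceq D\big(\delta(F^\circ,h)+\kappa h\big).\tag{8}
$$

Combining (4)–(8), we find

$$
|\partial g|\preceq D\big[(m+1)(g+h)+\kappa\,(Ug+U^\circ h)\big].\tag{9}
$$

Under the additional hypotheses of the proposition, $\kappa=0$, and $h=0$ because $\Phi^\circ$ or $H^\circ$ vanishes. This proves (3).

*Step 4: the remaining term.* In general,

$$
Ug+U^\circ h=\Phi U^2H-\Phi^\circ(U^\circ)^2H^\circ .
$$

Since $U^2=\sum_k(k+1)F^k$, this series counts each path of $g$ as many times as it visits $i$.

Start the killed chain at $x$. Let $\mathcal E$ be the event that its first $T$ steps form one of the paths defining $q$. Let $N$ be its number of visits to $i$ at times $0,\dots,T$. Taking the coefficient of $z^T$ in (9) and multiplying by $\rho^T$ gives

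$$
|\partial q|\le D\big[2(m+1)q+\kappa\,\mathbb E(N;\mathcal E)\big].\tag{10}
$$

On $\mathcal E\cap\{N-1\ge k\}$ the chain completes $k$ successive loops at $i$ inside $S$. By the strong Markov property, this has probability at most $(1-\kappa)^k\le e^{-\kappa k}$. Thus, for all $u\ge0$,

$$
\Pr\big(\mathcal E,\ \kappa(N-1)>u\big)\le\min(q,e^{-u}).
$$

The integral of the right side over $u\ge0$ is $q(1-\log q)$. As $\kappa N\le1+\kappa(N-1)_+$, we get $\kappa\,\mathbb E(N;\mathcal E)\le q(2-\log q)$. Substitution in (10) proves (2). ∎

We can now prove the main result.

**Theorem 1.** *Consider a stationary dynamic model with $n$ states and a variation of size $\Delta$. Let $p$ and $\tilde p$ be the original and varied probabilities of a query with $r$ phases. Then either $p=\tilde p=0$, or both are positive and*

$$
e^{-\Delta}\le\frac{(3n+4)r-\log\tilde p}{(3n+4)r-\log p}\le e^{\Delta}.\tag{11}
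$$

*Proof.* Write $p(w)$ for the probability under the rows $P^w$. Their supports do not depend on $w$, so $p(w)$ is either always zero or always positive. Assume the latter and fix $w$.

For each phase, construct sets $\mathbb X=S_n\supset S_{n-1}\supset\dots\supset S_0=\emptyset$ from the matrix $A$ of that phase. If $A$ has positive spectral radius on $S_s$, let $v_s$ be a pivot of $S_s$ with mean at most $s$, as in Lemma 3. Otherwise choose any $v_s\in S_s$. In both cases put $S_{s-1}=S_s\setminus\{v_s\}$.

Every path stays in $S_s$ and visits $v_s$ for exactly one $s$, which we call its *class*. Let $q>0$ be the total weight of the paths of class $s$ with given length and endpoints. Then

$$
\Big|\frac{d}{dw}\log q\Big|\le\Delta(2s+4-\log q).\tag{12}
$$

For positive spectral radius this follows from (2). For spectral radius zero, no path of positive weight in $S_s$ repeats a state, so the left side is at most $\Delta$. The classes are chosen at the fixed value of $w$ and are kept unchanged when differentiating.

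Now sort trajectories by the tuple $\omega=(x_0,\dots,x_r,s_1,\dots,s_r)$, where $x_j$ is the state at time $t_j$ and $s_j$ is the class in phase $j$. Then

$$
p(w)=\sum_\omega a_\omega q_\omega,\qquad a_\omega=\mu(x_0)f(x_0,\dots,x_r),
$$

where $q_\omega$ is a product of $r$ weights of the kind bounded in (12). Omit the terms equal to zero. By (12), followed by Jensen's inequality for the weights $a_\omega q_\omega/p(w)$,

$$
\Big|\frac{d}{dw}\log p(w)\Big|
\le\Delta\sum_\omega\frac{a_\omega q_\omega}{p(w)}\log\frac{\prod_je^{2s_j+4}}{q_\omega}
\le\Delta\log\frac{\sum_\omega a_\omega\prod_je^{2s_j+4}}{p(w)}.
$$

Since $f\le1$, the last numerator is at most

$$
\Big(n\sum_{s=1}^ne^{2s+4}\Big)^r\le\big(2n\,e^{2n+4}\big)^r\le e^{(3n+4)r}.
$$

We have shown that, for every $w$,

$$
\Big|\frac{d}{dw}\log\big[(3n+4)r-\log p(w)\big]\Big|\le\Delta.
$$

Integration over $[0,1]$ gives (11). ∎

**Corollary 1.** *If $p>0$, then*

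$$
|\log(\tilde p/p)|\le(e^\Delta-1)\big[(3n+4)r-\log p\big].
$$

*Suppose that two hypotheses, each taken jointly with the same evidence, are queries with $r$ phases and probabilities $p_1,p_2>0$. Their posterior odds $O=p_1/p_2$ satisfy*

$$
|\log(\tilde O/O)|\le(e^\Delta-1)\big[(6n+8)r-\log(p_1p_2)\big].
$$

*Proof.* Rearrange (11), using $1-e^{-\Delta}\le e^\Delta-1$. Then apply the result to $p_1$ and $p_2$. ∎

The slope of a sensitivity function can therefore be bounded without reference to its degree.

**Corollary 2.** *In the setting of Proposition 1, vary one entry $\theta\in(0,1)$ of $\theta_{l\pi}$ with proportional covariation. The sensitivity function $p(\theta)>0$ of any query with $r$ phases satisfies*

$$
|p'(\theta)|\le k_{l\pi}\,\frac{p(\theta)\,\big[(3n+4)r-\log p(\theta)\big]}{\theta(1-\theta)}.
$$

*Proof.* Moving $\theta$ to $\tilde\theta$ has size $k_{l\pi}\big|\log\frac{\tilde\theta}{1-\tilde\theta}-\log\frac{\theta}{1-\theta}\big|$. Let $\tilde\theta\to\theta$ in Corollary 1. ∎

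**Example 2.** In Example 1, suppose that a worn pump after $T$ silent hours has joint probability $10^{-6}$. Move the transition distribution of a sound pump by CD distance $0.01$. By Corollary 1, this probability changes by a factor of at most $1.31$, whatever $T$ is. Applying the classical bound once per time step gives the factor $e^{0.01T}$.

### 4.4. The Chan-Darwiche distance

For an irreducible model, the term $-\log p$ can be exchanged for an invariant probability. This bounds the CD distance between predictive distributions.

**Theorem 2.** *Suppose the transition matrix $A$ of the states is irreducible, with invariant distribution $\pi$. For every $T$ and all $x,x'$ with $A^T(x,x')>0$,*

$$
\Big|\log\frac{\tilde A^T(x,x')}{A^T(x,x')}\Big|\le\Delta+\frac{e^\Delta-1}{\max\{\pi(x),\pi(x')\}}.
$$

*In particular,*

$$
\sup_T\ \mathcal D_{\rm CD}\big(A^T(x,\cdot),\tilde A^T(x,\cdot)\big)\le2\Delta+\frac{2(e^\Delta-1)}{\pi(x)}.
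$$

*Proof.* Let $A_w$ and $\pi_w$ correspond to the rows $P^w$, with $\ell\equiv1$. By the Markov chain tree theorem [2], $\pi_w(v)$ is proportional to the total weight of the spanning trees directed towards $v$. Each tree uses each row at most once. Let $I_x$ be the smallest interval containing the values of $\gamma_x$, and note that $0\in I_x$. By (1), the logarithmic derivative of every positive tree weight lies in $\sum_xI_x$, an interval of length $\Delta$. Hence $\pi_w(v)\ge e^{-w\Delta}\pi(v)$, which is a form of the bound in [15].

Take $v\in\{x,x'\}$. It is a pivot of $\mathbb X$ with mean $1/\pi_w(v)$, and every path from $x$ to $x'$ visits it. By (3),

$$
\Big|\frac{d}{dw}\log A_w^T(x,x')\Big|\le\Delta\Big(1+\frac{e^{w\Delta}}{\pi(v)}\Big).
$$

Integrating over $[0,1]$ proves the first claim, and the second follows from it. ∎

### 4.5. $\phi$-divergences

The CD distance is not bounded uniformly over all models with $n$ states, as the next example shows.

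**Example 3.** A chain with two states leaves its initial state with probability $\theta$ at each step, and never returns. Multiply the odds $\theta/(1-\theta)$ by $e^\Delta$, which is a variation of size $\Delta$. Fix $\lambda>0$, put $T=\lfloor\lambda/\theta\rfloor$, and let $\theta\to0$. The probabilities of being in the initial state at time $T$ converge to

$$
p=e^{-\lambda},\qquad\tilde p=e^{-\lambda e^\Delta}.
$$

Theorem 1 shows that this example is the only obstruction for $\phi$-divergences. Write $\mu_T$ for the law of $X_T$.

**Theorem 3.** *Fix $n\ge2$ and $\Delta>0$, and put $\alpha=1/(1-e^{-\Delta})$. The divergence $\mathcal D_\phi(\tilde\mu_T,\mu_T)$ is bounded uniformly over all horizons, all models with $n$ states and all variations of size at most $\Delta$ if and only if*

$$
\phi(u)=O(u^{\alpha})\ \text{ as }u\to\infty,\qquad\phi(u)=O(u^{1-\alpha})\ \text{ as }u\to0.\tag{13}
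$$

*For the Kullback-Leibler divergence, in either direction, a bound is $(e^\Delta-1)(3n+4+\log n)$.*

*Proof.* Subtracting a supporting line of $\phi$ at $1$ changes neither the divergence nor (13). So assume $\phi\ge0$.

Apply (11) with $r=1$ to $p=\mu_T(x)$ and $\tilde p=\tilde\mu_T(x)$. With $u=\tilde p/p$, its two inequalities rearrange to

$$
p\,u^\alpha\le e^{3n+4},\qquad p\,u^{1-\alpha}\le e^{3n+4}.\tag{14}
$$

If (13) holds, then $\phi(u)\le C(u^\alpha+u^{1-\alpha})$ for some $C$ and all $u>0$. Summing (14) over $x$ bounds the divergence by $2Cn\,e^{3n+4}$.

Conversely, in the limit of Example 3 the ratio $u=\tilde p/p$ takes every value in $(0,1)$ as $\lambda$ varies, and $p=u^{\alpha-1}$. Since $\phi$ is continuous and nonnegative, any uniform bound is at least $u^{\alpha-1}\phi(u)$. Exchanging the two models shows that it is also at least $u^{-\alpha}\phi(u)$ for every $u>1$. This gives (13).

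Finally, Jensen's inequality and (14) give

$$
\sum_x\tilde p\log u\le\frac1{\alpha-1}\log\sum_xp\,u^\alpha\le\frac{3n+4+\log n}{\alpha-1},
$$

and $1/(\alpha-1)=e^\Delta-1$. The other direction follows by symmetry. ∎

## 5. Optimality of the bounds

### 5.1. The exponent and proportional covariation

Example 3 shows that the factor $e^\Delta$ in (11) cannot be reduced in general. In fact it is exact for any prescribed distributions and variations. We say that a row *uses* a distribution $\theta$ if it draws an outcome from $\theta$ and then produces the slice from that outcome by a fixed random rule.

**Theorem 4.** *Let $(\theta_j,\tilde\theta_j)$, $1\le j\le k$, be pairs of distributions at positive finite CD distances, with sum $\Delta$. Let $C>0$. Consider the models with $k+2$ states in which each $\theta_j$ is used by one row and the other rows are not varied. Over these models and their queries with one phase,*

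$$
\sup\frac{C-\log\tilde p}{C-\log p}\ge e^\Delta .
$$

*Proof.* Let $a_j$ and $b_j$ be outcomes at which $\tilde\theta_j/\theta_j$ is largest and smallest. Take states $0,\dots,k+1$, start at $0$, and make $k+1$ absorbing.

From $0$, move to $1$ with probability $\varepsilon$ and otherwise stay. From $j\in\{1,\dots,k\}$, draw an outcome from $\theta_j$. On $b_j$, move to $0$. On $a_j$, move to $j+1$ with probability $\eta$. In all other cases stay at $j$.

A trip started at $1$ reaches $k+1$ before $0$ with probability

$$
\beta=\prod_{j=1}^k\frac{\eta\,\theta_j(a_j)}{\eta\,\theta_j(a_j)+\theta_j(b_j)}.
$$

By the choice of the outcomes, $\tilde\beta/\beta\to e^\Delta$ as $\eta\to0$.

Fix $\eta$ and $\lambda$, put $T=\lfloor\lambda/\varepsilon\rfloor$, and query the event $X_T\ne k+1$. Attach independently to each of the first $T$ steps taken from $0$ a decision whether to depart and a possible trip. As $\varepsilon\to0$, the number of departures converges to a Poisson variable of mean $\lambda$. Trip lengths are almost surely finite, and their law does not depend on $\varepsilon$. So, with probability tending to one, these trips are exactly those completed by time $T$, up to absorption. Hence $p\to e^{-\lambda\beta}$ and $\tilde p\to e^{-\lambda\tilde\beta}$.

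The ratio in the statement therefore tends to $(C+\lambda\tilde\beta)/(C+\lambda\beta)$. Let $\lambda\to\infty$ and then $\eta\to0$. ∎

Define the *worst-case exponent* of a variation of $\theta_1,\dots,\theta_k$ as the infimum of the numbers $b\ge0$ with the following property. For every $n$ and $r$ there is $C>0$ such that

$$
C-\log\tilde p\le e^b(C-\log p)
$$

for all queries with $r$ phases and $p>0$, in all models with $n$ states that use each $\theta_j$ in one row and are otherwise unvaried.

**Corollary 3.** *The worst-case exponent equals $\sum_j\mathcal D_{\rm CD}(\theta_j,\tilde\theta_j)$. For any prescribed parameter changes, it is minimized by proportional covariation.*

*Proof.* The ratios of new to old probabilities in a row using $\theta_j$ are averages of the ratios $\tilde\theta_j/\theta_j$. So the CD distance of that row is at most $\mathcal D_{\rm CD}(\theta_j,\tilde\theta_j)$, and Theorem 1 gives the upper bound. Theorem 4, applied to the pairs that differ, gives the lower bound. The last claim follows as in Proposition 1. ∎

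This supplies a rationale of the kind sought in [11]. It is a minimax statement, and another scheme may still do better for a particular model and query.

### 5.2. The additive term

Chains observed at a chosen finite time can discriminate between parameter values better than their limiting distributions do [9]. The following construction shows that this effect forces a term of order $nr$ in (11), for any number of varied rows up to $n/2$.

**Theorem 5.** *Let $n\ge4$, $1\le k\le n/2$ and $r\ge1$. For every sufficiently small $\Delta>0$ there are a model with $n$ states, a variation of $k$ rows with size $\Delta$, and a query with $r$ phases such that*

$$
p\ge4^{-r},\qquad\log(\tilde p/p)\ge nr\Delta/24.
$$

*Consequently $(3n+4)r$ in (11) cannot be replaced by a positive constant smaller than $(n/24-\log4)r$.*

*Proof.* Put $L=n-k$, so that $L\ge\max(k,2)$ and $L\ge n/2$. Take states $0,\dots,L-1$ and $1',\dots,k'$, write $0'=0$, and start at $0$. Reading unprimed states modulo $L$, the transitions are as follows:

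- for $1\le j<L$, state $j$ moves to $j+1$;
- for $0\le j<k$, state $j'$ moves to $(j+1)'$ with probability $\theta$, and otherwise to $j+1$;
- state $k'$ moves to $k$, and we call this step a *delay*.

Give $j$ and $j'$ the position $j$ modulo $L$. Every step other than a delay advances the position by one. The successive rounds from $0$ to $0$ are independent. Each has length $L+1$ and contains one delay with probability $\theta^k$, and otherwise has length $L$.

Vary $\theta$ by multiplying its odds by $e^{\Delta/k}$. This variation has size $\Delta$, and $\tilde\theta^k/\theta^k\to e^\Delta$ as $\theta\to0$. Put

$$
\lambda=\frac1{1-\cos(2\pi/L)},\qquad M=\lfloor\lambda/\theta^k\rfloor,\qquad t_j=jML.
$$

Let $K_j$ be the number of delays in phase $j$. Modulo $L$, it equals the position of $X_{t_{j-1}}$ minus that of $X_{t_j}$.

As $\theta\to0$, the numbers of delays in $r$ consecutive blocks of $M$ rounds converge to independent Poisson variables of mean $\lambda$. Their total is bounded in probability. Also, for each fixed $b$, the probability of a delay in the last $b$ rounds of some block tends to zero. Hence these numbers equal $K_1,\dots,K_r$ with probability tending to one. In the varied model the same holds with mean $\lambda e^\Delta$.

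For a Poisson variable $K$ of mean $\lambda e^\Delta$,

$$
\zeta(\Delta):=\mathbb E\,e^{2\pi\mathrm iK/L}=\exp\big\{e^\Delta\big(-1+\mathrm i\cot(\pi/L)\big)\big\}.
$$

Thus $|\zeta(0)|=1/e$ and $|\zeta'(0)|=1/(e\sin(\pi/L))\ge L/(e\pi)$. Let $\psi=\arg\zeta'(0)$. Take the query with all $\ell_j\equiv1$ and

$$
f=\prod_{j=1}^r\frac{1+\cos(2\pi K_j/L-\psi)}2,
$$

which is a function of $X_{t_0},\dots,X_{t_r}$. As $\theta\to0$, we have $p\to J(0)^r$ and $\tilde p\to J(\Delta)^r$, where

$$
J(\Delta)=\tfrac12\big(1+\operatorname{Re}(e^{-\mathrm i\psi}\zeta(\Delta))\big).
$$

Now $\tfrac14<\tfrac12(1-e^{-1})\le J(0)\le\tfrac12(1+e^{-1})$, and

$$
\frac{J'(0)}{J(0)}\ge\frac{L}{\pi(e+1)}>\frac n{24}.
$$

Taking $\Delta$ small and then $\theta$ small proves the first claim.

If (11) held with a constant $C$ in place of $(3n+4)r$, these examples would give $nr\Delta/24\le(e^\Delta-1)(C+r\log4)$. Letting $\Delta\to0$ proves the second claim. ∎

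Lastly, stationarity cannot be dropped. The next example uses runs of successes, as do the time-varying tests of Cover [8].

**Example 4.** Take three states, *on*, *off* and *absorbed*. Start at *on* and divide time into blocks of $b$ steps. Within a block, *on* records a success with probability $\theta$ and otherwise turns to *off*, where the chain waits. At the last step of a block, a success leads to absorption, and every other unabsorbed trajectory is reset to *on*.

The probability of avoiding absorption for $M$ blocks is $p=(1-\theta^b)^M$. Moving $\theta$ to $\tilde\theta>\theta$ varies one row at each time by a fixed CD distance. Yet $\log\tilde p/\log p\sim(\tilde\theta/\theta)^b$ as $b\to\infty$, and $M$ can be arbitrarily large. No bound of the form (11) holds for these time-dependent rows.

## 6. Discussion

The repetition of parameters over time destroys multilinearity and produces sensitivity functions of unbounded degree. Theorem 1 and Example 4 show that repeating the same transition table also makes a dynamic model stable. Under a small variation, the relative error of a probability $p$ is at most of order $\Delta(nr+\log(1/p))$ at every horizon, and both terms are needed.

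The bound carries over to continuous time. Let $Q$ and $\tilde Q$ be generators with the same support. Let $D_x$ be the length of the smallest interval containing zero and the logarithms of the ratios of the rates out of $x$, and put $\Delta=\sum_xD_x$. Applying Theorem 1 to $I+tQ/T$ and $I+t\tilde Q/T$ and letting $T\to\infty$ gives (11), with $r=1$, for the positive entries of $e^{tQ}$ and $e^{t\tilde Q}$.

Three questions remain. For large $n$, the best coefficient of $nr$ lies between $1/24$ and $3$, and we have not determined it. In a DBN, $n$ is exponential in the number of variables linking consecutive slices, so it would be useful to find graphical conditions under which a smaller quantity suffices. Finally, when the evidence changes at most time steps, $r$ is comparable to the horizon and (11) gives no horizon-free guarantee. Which other patterns of evidence admit one is open.
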